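# Langevin Posterior Sampling in Linear MDPs: Minimax Regret with $O(H+\log\log K)$ Batches and a Linear Optimization Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling acts greedily on a sampled value function, so it remains usable when actions are too numerous to list. In linear Markov decision processes (MDPs), however, its known polynomial-time guarantees exceed the minimax regret by a factor of $\sqrt{dH}$. The methods that reach the minimax rate maximize nonlinear bonuses and need on the order of $dH\log K$ rounds of communication or more. Here $d$ is the dimension, $H$ the horizon and $K$ the number of episodes.

We give a Langevin posterior sampling algorithm with worst-case regret $\tilde O(d\sqrt{H^3K})$ once $K$ exceeds a polynomial in $d$ and $H$. This rate is minimax optimal up to logarithms. The algorithm runs in polynomial time, accesses actions only through linear optimization, and uses $3H+\log_2\log_2K+O(1)$ batches on a schedule fixed in advance. It needs no reachability, log-concavity or prior assumption.

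## 1 Introduction

| Algorithm | Exploration | Action selection | Regret | Batches |
|---|---|---|---|---|
| Wang et al. (2021) | Bonus | Nonlinear | $d^{3/2}H^2\sqrt K$ | $O(dH\log K)$ dynamic, or $O(\sqrt{K/d})$ static |
| He et al. (2023) | Bonus | Nonlinear | $d\sqrt{H^3K}$ | $O(dH\log K)$ dynamic |
| Ishfaq et al. (2024a) | Langevin | Linear | $d^{3/2}H^2\sqrt K$ | $K$ |
| Ishfaq et al. (2024b) | Langevin | Linear | $dH^2\sqrt K$ + sampling error | $K$ |
| **Algorithm 3** | Warm-up, then Langevin | Linear | $d\sqrt{H^3K}$ | $O(H+\log\log K)$ static |
| Lower bounds | | | $d\sqrt{H^3K}$ | $\Omega(H/\log K+\log\log K)$ |

*Table 1: Worst-case guarantees in linear MDPs. Regret omits logarithms and lower-order terms. The lower bounds are from Zhou et al. (2021) and Zhang et al. (2022).*

A learning agent spends three resources: samples, computation, and exchanges with its environment. Karbasi, Kuang, Ma and Mitra (2023) asked whether the last two can be rationed without losing statistical optimality, and proposed batched Langevin Thompson sampling for this purpose.

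Their guarantee for large MDPs is Bayesian. It assumes an exact planner and a likelihood that is strongly log-concave for every observation. Under that assumption, every transition is informative about every direction of the parameter. Linear MDPs, one of their motivating examples, lack this property: a transition informs only the feature direction that was played, and other directions may be hard to reach.

We answer their question for episodic linear MDPs, in the worst case. Our contributions are the following.

- **A simulator from $3H$ batches (Theorem 1).** A warm-up with regret $o(\sqrt K)$ yields an offline planner. For the value perturbations that posterior sampling produces, its error is $o(K^{-1/2})$ plus a vanishing fraction of the policy's suboptimality. What remains is essentially a linear bandit.
- **Minimax regret with little computation and communication (Theorem 2).** We rehearse Langevin sampling inside the simulator and deploy the resulting policies together. This gives regret $\tilde O(d\sqrt{H^3K})$ with $\log_2\log_2K+O(1)$ further batches.

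We know of no earlier minimax algorithm for linear MDPs that needs only linear optimization over actions. We also know of no worst-case $\sqrt K$ guarantee for them whose number of batches is polylogarithmic in $K$ and independent of $d$.

## 2 Problem Setting

### 2.1 Linear MDPs

An episode starts in a fixed state $s_1$ and passes through $H$ disjoint layers of states, with random rewards $r_h\in[0,1]$. An i.i.d. initial state is handled by adding a layer. To avoid measurability questions, we take the state and action sets to be finite. Their sizes enter no bound. Write $P_hf(s,a)=\mathbb E[f(s_{h+1})\mid s_h=s,a_h=a]$.

- **Assumption 1 (Jin et al., 2020).** There is a known feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. At each layer, the mean reward has the form $\langle\phi,w\rangle$ with $\|w\|\le\sqrt d$. The same holds for $P_hf$ whenever $|f|\le1$.
- **Assumption 2.** Given $s$ and $\theta$, an oracle returns a maximizer of $a\mapsto\langle\phi(s,a),\theta\rangle$ and its feature.

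Policies may be randomized and history dependent. Let $J(\pi)$ be the expected return, $\pi^*$ an optimal policy, and $\Delta(\pi)=J(\pi^*)-J(\pi)$. The regret $\mathrm{Reg}(K)$ is the sum of $\Delta$ over the policies of the $K$ episodes.

### 2.2 Batches and conventions

At the start of a batch, the learner commits to a policy for each of its episodes. It receives the trajectories when the batch ends. The schedule is *static* if the batch lengths depend only on $d,H,K$. We treat linear algebra, including least squares over a ball, as exact.

From Section 4 on, except in the statement of Theorem 2, rewards are divided by $H$, so returns lie in $[0,1]$. Put
$$\phi_h=\phi(s_h,a_h),\qquad \|z\|_M^2=z^\top Mz,\qquad \ell=\log K,\qquad q=K^{1/100}.$$
We write $a\lesssim b$ for $a\le(2dH\ell)^Cb$ with an absolute constant $C$. We assume $K\ge(2dH)^{C_0}$, where the absolute constant $C_0$ is chosen last. Each of the finitely many factors hidden by $\lesssim$ is then at most $q^{1/2}$. Inductions over layers and stages use explicit constants, so hidden factors do not compound.

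## 3 Related Work

Randomized value iteration was analyzed in linear MDPs by Zanette et al. (2020). The Langevin versions of Kuang et al. (2023) and Ishfaq et al. (2024a) have regret proportional to $d^{3/2}$. Ishfaq et al. (2024b) obtain linear dependence on $d$, given accurate samples from a feel-good posterior that is not log-concave in general. He et al. (2023) and Agarwal et al. (2023) attain the minimax rate through optimism. Maximizing an elliptical bonus can be NP-hard even when linear optimization is easy (Dani et al., 2008).

For linear bandits with a fixed action set, Gopalan (2026) attains $O(d\sqrt K)$ regret with a linear oracle. That work freezes the sampling mean within stages and compares the estimation error with a Gaussian perturbation. We use both ideas. Our gap-weighted Gaussian width comes from the experimental designs of Wagenmaker et al. (2021). In an MDP, the additional difficulty is that the learner knows neither a policy's mean features nor how to optimize over policies.

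In tabular MDPs, $O(H+\log\log K)$ batches suffice for $\sqrt K$ regret (Qiao et al., 2022) and for minimax regret (Zhang et al., 2022). We follow the latter in repeating a layerwise warm-up among better policies. Our final schedule is essentially that of Perchet et al. (2016). In linear MDPs, Huang et al. (2022) and Qiao and Wang (2023) obtain sample complexity guarantees with about $H$ deployments under reachability conditions. Zhang et al. (2025) remove those conditions.

Our warm-up draws on spanner-based policy covers and truncation (Mhammedi et al., 2023; Golowich et al., 2023). It also uses first-order error bounds (Wagenmaker et al., 2022) and reference value functions (Sidford et al., 2018).

## 4 Langevin Sampling of Value Perturbations

We perturb the value weights of all layers at once. Vectors in $\mathbb R^{dH}$ have blocks indexed by $h$, and $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_H)\succ0$ is a precision matrix. Let $\nu=C_1\sqrt\ell$ for a large absolute constant $C_1$. This scale has no factor $\sqrt d$.

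> **Algorithm 1: Langevin perturbation.** Set $\alpha=1/\lambda_{\max}(\Lambda)$ and $\xi=0$. Repeat $j=\lceil\lambda_{\max}(\Lambda)/\lambda_{\min}(\Lambda)\rceil$ times, with fresh $Z\sim\mathcal N(0,I)$:
> $$\xi\leftarrow\xi-\alpha\Lambda\xi+\nu\sqrt{2\alpha}\,Z.$$

The output is a centered Gaussian. Along an eigenvector with eigenvalue $\lambda$, its variance is $2\nu^2(1-(1-\alpha\lambda)^{2j})/(\lambda(2-\alpha\lambda))$. Hence
$$\tfrac12\nu^2\Lambda^{-1}\preceq\mathrm{Cov}(\xi)\preceq2\nu^2\Lambda^{-1}.\tag{1}$$
Any centered Gaussian satisfying (1) would serve, so the discretization bias need not vanish.

## 5 Building a Simulator in $3H$ Batches

### 5.1 Phases and covers

The warm-up has three phases of $H$ batches each. Their parameters, with $n$ rounded up, are
$$(n,\varepsilon)=(q^{48},1),\quad(q^{72},q^{-24}),\quad(q^{84},q^{-36}),\qquad m=nq^{-12}.$$
In every phase, $\varepsilon\sqrt n\ge q^6$ and $m\ge\sqrt n$.

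A phase starts with vectors $\theta_h$ of norm at most $2\sqrt d$, which are zero in the first phase. Let $\pi^0$ be their greedy policy. Define
$$c_h(s,a)=\frac{\max_{a'}\langle\phi(s,a'),\theta_h\rangle-\langle\phi(s,a),\theta_h\rangle}{\varepsilon},\qquad \omega(\pi)=1+\mathbb E^\pi\sum_hc_h.$$
The policy $\pi^0$ has zero cost, and every trajectory has total cost at most $D=4\sqrt dH/\varepsilon$.

For $M\succ0$, put
$$b_M=\min\{m,\|\phi\|_{M^{-1}}\},\qquad G(M)=\{s:\max_a\|M^{-1/2}\phi(s,a)\|_\infty\le m\}.$$
Membership in $G(M)$ takes $2d$ oracle calls. For $s\notin G(M)$, these calls also give a violating action $a^\dagger(s)$. Once matrices $M_1,\dots,M_h$ are fixed, write $G_h=G(M_h)$ and $\chi_h=\prod_{j\le h}\mathbf 1\{s_j\in G_j\}$, with $\chi_0=1$.

A *probe* for layer $h$ is a pair $(\pi,g)$ with $\omega(\pi)\le2$. Here $g\in[-1,1]$ is a function of $s_h$, $a_h$ and the policy's internal coins. The *moment* of the probe is $\mathbb E^\pi[\chi_{h-1}g\phi_h]$.

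**Definition 1 (Cover).** Let $\kappa=4\sqrt d$ and $N_{\rm pr}=\lceil30d^3\ell\rceil$. A cover of layer $h$ is a matrix $M_h\succ0$ and at most $N_{\rm pr}$ probes $(\pi_j,g_j)$, with moments $x_j$, such that:

- **(C1)** $M_h\preceq2K^{-2}I+4\sum_jx_jx_j^\top$.
- **(C2)** $\mathbb E^\pi[\chi_{h-1}b_{M_h}(s_h,a_h)]\le\kappa\,\omega(\pi)$ for every $\pi$.
- **(C3)** $\|g_j\phi_h\|_{M_h^{-1}}\le m$ always.

After computing a cover, the learner runs one batch. It collects $N_{\rm bl}=\lceil C_2d^5H^2\ell^3\rceil$ blocks, where $C_2$ is a large absolute constant. Each block contains $n$ episodes of every probe. The batch is padded with $\pi^0$ to length $N_{\rm bl}N_{\rm pr}n$.

### 5.2 Regression and planning

A *target of range $L$* at layer $h$ is a variable $y=f(s_{h+1})$ with $|f|\le L$. For $L=1$ we also allow $y=r_h+f(s_{h+1})$ with $0\le f\le1-1/H$. In both cases, $\mathbb E[y\mid s_h,a_h]=\langle\phi_h,w(y)\rangle$ for some $w(y)$ of norm at most $2\sqrt dL$.

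**The routine $\mathrm{Fit}_h(y)$.** Take an unread block of layer $h$. Let $\bar x_j$ and $\bar y_j$ be the averages of $\chi_{h-1}g_j\phi_h$ and $\chi_{h-1}g_jy$ over the episodes of probe $j$. Return a minimizer of $\sum_j(\langle\bar x_j,w\rangle-\bar y_j)^2$ over $\|w\|\le2\sqrt dL$.

**The routine $\mathrm{DP}(R_1,\dots,R_k;B)$.** Its inputs are known reward functions, and it needs covers only below layer $k$. Set $\hat w_k=0$. For $h<k$, set $\hat w_h=\mathrm{Fit}_h(\hat V_{h+1}(s_{h+1}))$ with range $HB$, where
$$\hat Q_h=R_h+\mathbf 1_{G_h}\langle\phi,\hat w_h\rangle,\qquad \hat V_h=\mathrm{clip}_{[-L_h,L_h]}\max_a\hat Q_h,\qquad L_h=(k-h+1)B.$$
Return $\hat V_1(s_1)$ and the following policy $\hat\pi$. It maximizes $\hat Q_h$, except that it maximizes $R_h$ where $\max_a\hat Q_h<-L_h$. After acting in a state outside $G_h$, and after layer $k$, it follows $\pi^0$.

To *evaluate* such a policy on other rewards, we run DP with that policy's action as the only available one.

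### 5.3 Constructing a cover

The following algorithm uses only data already collected.

> **Algorithm 2: Cover of layer $k$.** Start with $\tau=1$ and no probes. Maintain $M=\tau I+\sum_j\hat x_j\hat x_j^\top$, and repeat:
>
> 1. Set $\tilde b(s,a)=\|M^{-1/2}\phi(s,a)\|_\infty$ for $s\in G(M)$, and $\tilde b(s,a)=m\mathbf 1\{a=a^\dagger(s)\}$ otherwise.
> 2. Run $\mathrm{DP}(-c_1,\dots,-c_{k-1},\tilde b-c_k;m)$ to obtain a value $\hat V$ and a policy $\hat\pi$.
> 3. If $\hat V\le1$ and $\tau\le K^{-2}$, return $M$ and the probes.
> 4. If $\hat V\le1$ and $\tau>K^{-2}$, divide $\tau$ by 4 and halve every $g_j$ and $\hat x_j$.
> 5. If $\hat V>1$, add a probe as follows.
>    - For $i\le d$, put $g^{(i)}=\mathrm{sign}((M^{-1/2}\phi)_i)\min\{1,m/\|\phi\|_{M^{-1}}\}$.
>    - Estimate $z_i=\mathbb E^{\hat\pi}[\chi_{k-1}g^{(i)}\phi_k]$ by evaluating each coordinate of $g^{(i)}M^{-1/2}\phi$ as a reward at layer $k$, with $B=m$.
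>    - Choose $i$ maximizing $\|\hat z_i\|_{M^{-1}}$, and set $p=1/(2d\|\hat z_i\|_{M^{-1}})$.
>    - The new probe uses $(\hat\pi,g^{(i)})$ with probability $p$ and $(\pi^0,0)$ otherwise. Its estimated moment is $\hat x=p\hat z_i$.

Every maximization over actions here takes $O(d)$ oracle calls.

The first two phases end with value iteration on the true rewards. Starting from $V_{H+1}=0$, compute
$$\theta'_h=\mathrm{Fit}_h(r_h+V_{h+1}(s_{h+1})),\qquad V_h=\mathrm{clip}_{[0,(H-h+1)/H]}\max_a\langle\phi,\theta_h'\rangle.\tag{2}$$
The vectors $\theta'_h$ start the next phase.

### 5.4 The simulator

Let $\bar\theta,\bar V$ be the output of (2) in the first phase, and let $\bar M_h$ be that phase's cover matrices. Define
$$w_h^\circ=w(r_h+\bar V_{h+1}(s_{h+1})),\qquad \Lambda^0_h=q^{-2}(I+q^{48}\bar M_h),$$
$$x^\pi=(\mathbb E^\pi\phi_h)_{h\le H},\qquad \delta_h=r_h+\bar V_{h+1}(s_{h+1})-\langle\phi_h,\bar\theta_h\rangle.$$

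The routine $\mathrm{Sim}(w)$ uses the data of the third phase, with $B=q^2$. It returns a triple $(\hat\pi,\hat x,v)$.

- The policy $\hat\pi$ is the output of DP for the rewards $R_h=\langle\phi,w_h\rangle-\bar V_h$.
- The vector $\hat x$ estimates $x^{\hat\pi}$, by evaluating each coordinate of $(\Lambda_h^0)^{-1/2}\phi_h$.
- The weights are $v_h=\hat\mu_{h+1}-\hat\mu_h+2/H$. Here $\hat\mu_h$ is the evaluation of $(1-\bar V_h(s_h))^2$, and $\hat\mu_{H+1}=1$.

Theorem 1 and the lemmas below hold on a common event of probability at least $1-1/K$, described at the start of the appendices.

**Theorem 1 (Simulator).** *The warm-up uses $\lesssim q^{84}$ episodes and has regret $\lesssim q^{48}$. Moreover, $\|\bar\theta-w^\circ\|_{\Lambda^0}\lesssim1/q$. Let $\zeta(\pi)=q^{-52}+q^{-16}\Delta(\pi)$. Each call $\mathrm{Sim}(w)$ with $\|w-w^\circ\|_{\Lambda^0}\le dH\ell^2$ satisfies the following.*

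- **(S1)** *For every $\pi$,*
$$\langle x^\pi,w-w^\circ\rangle-\Delta(\pi)-\zeta(\pi)\le\langle x^{\hat\pi},w-w^\circ\rangle-\Delta(\hat\pi)+\zeta(\hat\pi).$$
- **(S2)** $\|\hat x-x^{\hat\pi}\|_{(\Lambda^0)^{-1}}\le\zeta(\hat\pi)$ *and* $\|\hat x\|_{(\Lambda^0)^{-1}}\le q^{-15}$.
- **(S3)** $v_h\ge1/H$ *and* $\sum_hv_h\le4$. *Under $\hat\pi$,* $\mathrm{Cov}(\delta)\preceq5\,\mathrm{diag}(v)$.

**Discussion.** The simulator is more accurate than $K^{-1/2}=q^{-50}$, although it uses far fewer than $K$ episodes. This is possible because subtracting $\bar V$ makes the simulated value functions small. All first-order statistical error is concentrated in the unknown vector $w^\circ$.

## 6 Batched Langevin Posterior Sampling

### 6.1 The algorithm

A Gaussian precision matrix depends on which policies are played, but not on the outcomes. We can therefore rehearse a sequence of posterior samples in the simulator, updating the precision as we go, and deploy them in one batch.

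> **Algorithm 3: Rehearsed Langevin posterior sampling.** Run the warm-up, and set $w=\bar\theta$ and $T=1$. Repeat the following stage, stopping at episode $K$.
>
> 1. **Initialize.** Set $\gamma=25\nu d\ell\sqrt{H/T}$, $\rho=\min\{\lfloor q\rfloor,\lceil\sqrt{K/T}\rceil\}$ and $\Lambda=\Lambda^0$.
> 2. **Rehearse.** Repeat until $\lceil5\ell\rceil$ consecutive draws are rejected.
>    - Draw $\xi$ by Algorithm 1. Compute $(\pi^\pm,\hat x^\pm,v^\pm)=\mathrm{Sim}(w\pm\xi)$ and $\psi^\pm=\pm\langle\hat x^\pm,\xi\rangle$.
>    - Keep the sign with the larger $\psi$. Reject the draw if $\psi\le\gamma$.
>    - Otherwise accept its policy with multiplicity $N=\lceil1/S\rceil$, where $S=\sum_h\|\hat x_h\|^2_{\Lambda_h^{-1}}/v_h$. Add $N\hat x_h\hat x_h^\top/v_h$ to each $\Lambda_h$.
> 3. **Deploy.** Run one batch of $\rho T$ episodes. Play each accepted policy $\pi_t$ for $\rho N_t$ episodes. Fill the rest with the policy of $\mathrm{Sim}(w)$.
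> 4. **Update.** Set $T\leftarrow\rho T$ and
> $$w_h\leftarrow\bar\theta_h+\frac1\rho\Lambda_h^{-1}\sum_t\ \sum_{\text{episodes of }\pi_t}\frac{\hat x_{t,h}}{v_{t,h}}\,\delta_h.$$

If a step is undefined or exceeds a bound proved below, the learner plays a fixed policy from then on. This happens only on the failure event.

### 6.2 Regret, communication and computation

**Theorem 2 (Main result).** *There are absolute constants $C,C_0$ such that the following holds under Assumptions 1 and 2 whenever $K\ge(2dH)^{C_0}$. With probability at least $1-1/K$, Algorithm 3 satisfies*
$$\mathrm{Reg}(K)\le C\,d\sqrt{H^3K}\,(\log K)^{3/2}\log\log K.$$
*It uses a static schedule of at most $3H+\log_2\log_2K+C$ batches. It makes $O(dHK)$ oracle calls and runs in time polynomial in $d,H,K$.*

**Discussion.** Zhou et al. (2021) show that every algorithm has expected regret $\Omega(d\sqrt{H^3K})$ on some linear MDP once $K$ is polynomially large. Zhang et al. (2022) show that regret $\mathrm{poly}(S,A,H)\sqrt K$ requires $\Omega(H/\log_AK+\log\log K)$ static batches, already in tabular MDPs with $S$ states and $A$ actions. Thus the regret is optimal up to logarithms, and the batch count matches its lower bound up to a logarithm on the $H$ term.

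The optimistic methods in Table 1 allow adversarial initial states, which we exclude. With such states, a static schedule needs polynomially many batches for $\sqrt K$ regret (Wang et al., 2021).

## 7 Conclusion

In episodic linear MDPs, linear optimization and $O(H+\log\log K)$ exchanges with the environment suffice for minimax regret. The result is theoretical: the exponent $C_0$ is large, and we have not optimized it. It concerns a sampler with a warm-up and an acceptance rule, so the rate of unmodified randomized value iteration remains open. Extending it to average-reward problems without resets is also open.

# Appendices

Each probabilistic step below fails with conditional probability at most $K^{-3}$, given that the earlier steps succeeded. There are $\lesssim1$ such steps, so all succeed with probability at least $1-1/K$. We work on this event.

Each call to Fit reads a new block. That block is therefore independent of the call's target, conditionally on the probes.

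## A Accuracy of Regression and Planning

Fix a phase, and assume that the layers being used have covers.

**Lemma A.1.** *For every $\pi$, $\mathbb E^\pi[\chi_{h-1}-\chi_h]\le2\kappa\,\omega(\pi)/m$.*

*Proof.* Call the left side $p$. On the event $\chi_{h-1}-\chi_h=1$, modify $\pi$ to play $a^\dagger(s_h)$ and then follow $\pi^0$. This increases $\omega$ by at most $Dp$. By (C2), $mp\le\kappa(\omega(\pi)+Dp)$. The claim follows because $m\ge2\kappa D$. ∎

**Lemma A.2 (Regression).** *Let $y$ have range $L$, and suppose $\mathbb E^{\pi_j}[\chi_hy^2]\le\sigma^2$ for every probe. Then $z=\mathrm{Fit}_h(y)-w(y)$ satisfies*
$$\|z\|_{M_h}\lesssim\frac\sigma{\sqrt n}+\frac L{\sqrt{mn}}.$$
*Moreover, $\mathbb E^\pi[\chi_h|\langle\phi_h,z\rangle|]\le\sqrt d\,\kappa\,\omega(\pi)\|z\|_{M_h}$ for every $\pi$.*

*Proof.* By (C3) and $|g_j|\le1$, we have $\|g_j\phi_h\|_{M_h^{-1}}\le b_{M_h}$. By (C2), $\mathbb E^{\pi_j}[\chi_{h-1}b_{M_h}^2]\le2\kappa m$. Bernstein's inequality in each whitened coordinate gives
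$$\|\bar x_j-x_j\|_{M_h^{-1}}\lesssim\sqrt{m/n}=q^{-6}.$$
Together with (C1), this yields
$$\|z\|_{M_h}^2\le2K^{-2}\|z\|^2+8\sum_j\langle\bar x_j,z\rangle^2+\tfrac12\|z\|^2_{M_h}.$$

Since $w(y)$ is feasible in Fit,
$$\sum_j\langle\bar x_j,z\rangle^2\le4\sum_j(\bar y_j-\langle\bar x_j,w(y)\rangle)^2.$$
Each difference on the right averages $n$ independent centered variables bounded by $2L$. By Lemma A.1, their variance is at most $\mathbb E^{\pi_j}[\chi_{h-1}y^2]\le\sigma^2+4\kappa L^2/m$. Bernstein's inequality and $\|z\|\le4\sqrt dL$ prove the first claim.

On $G_h$ we have $\|\phi\|_{M_h^{-1}}\le\sqrt d\,b_{M_h}$. The second claim now follows from (C2). ∎

For nonnegative functions $f_1,\dots,f_k$, define $U_{k+1}[f]=0$ and
$$U_h[f](s)=\max_a\{f_h(s,a)+\mathbf 1_{G_h}(s)P_hU_{h+1}[f](s,a)\}.$$

**Lemma A.3 (Second moments).** *Suppose $\mathbb E^\pi\sum_h\chi_{h-1}f_h\le\alpha\,\omega(\pi)$ for every $\pi$. Then every $\pi$ with $\omega(\pi)\le2$ satisfies*
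$$\mathbb E^\pi\big[\chi_{h-1}\min\{L,U_h[f](s_h)\}^2\big]\le4\alpha^2D^2+4\alpha L.$$

*Proof.* Write $U=U_h[f](s_h)$ and $E=\{\chi_{h-1}=1,\ U\ge2\alpha D\}$. Follow $\pi$ until layer $h$. Then follow the policy attaining $U$ on $E$, and $\pi^0$ off $E$. The hypothesis for this policy gives
$$\mathbb E^\pi[U\mathbf 1_E]\le\alpha(2+D\,\mathbb P^\pi(E))\le2\alpha+\tfrac12\mathbb E^\pi[U\mathbf 1_E].$$
So $E$ contributes at most $4\alpha L$. Its complement contributes at most $(2\alpha D)^2$. ∎

Call $f$ an *envelope* of $R$ if $0\le f_h\le B$, $R_h\le f_h$, and $R_h\ge-f_h$ at the available action maximizing $R_h$. Write $J_R(\pi)=\mathbb E^\pi\sum_{h\le k}\chi_{h-1}R_h$.

**Lemma A.4 (Planning).** *Suppose $R$ has an envelope $f$ with $\mathbb E^\pi[\chi_{h-1}U_h[f](s_h)^2]\le\sigma^2$ for all $h$ and all $\pi$ with $\omega(\pi)\le2$. Then there is $\eta\lesssim\sigma/\sqrt n+B/\sqrt{mn}$ such that*
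$$J_R(\pi')-\eta\,\omega(\pi)\le\hat V_1(s_1)\le J_R(\hat\pi)+\eta\,\omega(\hat\pi)$$
*whenever $\pi'$ agrees with $\pi$ before layer $k$. When a policy $\pi$ is evaluated, $|\hat V_1(s_1)-J_R(\pi)|\le\eta\,\omega(\pi)$.*

*Proof.* Put $Q_h=R_h+\mathbf 1_{G_h}P_h\hat V_{h+1}$ with $\hat V_{k+1}=0$. Put $e_h=|\hat Q_h-Q_h|$, so that $e_k=0$. For every available action $a$,
$$Q_h(s,a)-e_h(s,a)\le\hat V_h(s)\le Q_h(s,\hat\pi(s))+e_h(s,\hat\pi(s)).\tag{3}$$
The left inequality survives clipping because $Q_h\le L_h$. The right one survives because $Q_h\ge-L_h$ at the maximizer of $R_h$, which $\hat\pi$ plays whenever clipping is from below.

Let $L=HB$. Apply the left side of (3) at the maximizer of $R_h$. Together with the right side and backward induction, this gives
$$|\hat V_h|\le U_h[f]+\min\{L,U_h[e]\}.\tag{4}$$

Let $\sigma_h^2=\max_j\mathbb E^{\pi_j}[\chi_h\hat V_{h+1}(s_{h+1})^2]$. By Lemma A.2, there is a fixed $\Gamma$ with $1\le\Gamma\lesssim1$ such that
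$$\mathbb E^\pi[\chi_{h-1}e_h]\le\frac\Gamma H\Big(\frac{\sigma_h}{\sqrt n}+\frac L{\sqrt{mn}}\Big)\omega(\pi).$$
Set $\eta=4\Gamma\sigma/\sqrt n+64\Gamma^2L/\sqrt{mn}$. We show by backward induction that $\mathbb E^\pi[\chi_{h-1}e_h]\le\eta\,\omega(\pi)/H$ for every $\pi$.

Suppose this holds above layer $h$. Apply Lemma A.3 to the errors at those layers, with $\alpha=\eta$. By (4), $\sigma_h\le\sigma+2\eta D+2\sqrt{\eta L}$. Since $8\Gamma D\le\sqrt n$, each of the four terms
$$\frac{\Gamma\sigma}{\sqrt n},\qquad\frac{2\Gamma\eta D}{\sqrt n},\qquad2\Gamma\sqrt{\frac{\eta L}n},\qquad\frac{\Gamma L}{\sqrt{mn}}$$
is at most $\eta/4$. This closes the induction.

Finally, multiply (3) by $\chi_{h-1}$, take expectations, and telescope. The errors under $\pi$ and $\pi'$ coincide because $e_k=0$. ∎

## B Proofs for the Warm-up

### B.1 Correctness of the covers

**Lemma B.1.** *If the layers below $k$ have covers, Algorithm 2 returns a cover of layer $k$ within $O(d^3\ell)$ iterations.*

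*Proof.* We maintain the invariant
$$\mathbb E^\pi[\chi_{k-1}b_M]\le2\kappa\,\omega(\pi)\quad\text{for every }\pi.\tag{5}$$
It holds for $M=I$, and adding a probe preserves it.

Every DP call in Algorithm 2 has the envelope $f_k=b_M$, with $f_h=0$ for $h<k$. By (5) and Lemma A.3, we may take $\sigma^2=16\kappa^2D^2+8\kappa m$. Lemma A.4 then gives
$$\eta\lesssim\frac1{\varepsilon\sqrt n}+\sqrt{\frac mn}\lesssim q^{-6}.$$
This bound is the same at every layer and iteration.

*Case $\hat V\le1$.* For every $s$ and $a$,
$$\max_{a'}(\tilde b-c_k)(s,a')\ge\frac{b_M(s,a)}{2\sqrt d}-c_k(s,a).$$
On $G(M)$ this is a comparison of norms. Off $G(M)$, the maximum is attained at $a^\dagger$ and is at least $m-D\ge m/2$. By Lemma A.4,
$$\frac{\mathbb E^\pi[\chi_{k-1}b_M]}{2\sqrt d}-(\omega(\pi)-1)\le1+\eta\,\omega(\pi).$$
This implies (C2). Step 4 replaces $M$ by $M/4$ and at most doubles $b_M$, so (5) persists.

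*Case $\hat V>1$.* The policy $\hat\pi$ incurs no cost when $\chi_{h-1}=0$ or $h>k$. Thus $J_R(\hat\pi)=\mathbb E^{\hat\pi}[\chi_{k-1}\tilde b]-\omega(\hat\pi)+1$. Since $\tilde b\le b_M$, Lemma A.4 gives
$$\sum_i(M^{-1/2}z_i)_i\ge\mathbb E^{\hat\pi}[\chi_{k-1}b_M]\ge\tfrac34\omega(\hat\pi).$$
It also gives $\|\hat z_i-z_i\|_{M^{-1}}\le\sqrt d\,\eta\,\omega(\hat\pi)$. The chosen estimate therefore has norm at least $\omega(\hat\pi)/(2d)$, so $p\le1/\omega(\hat\pi)$. The new probe has $\omega\le2$, and its moment $x=pz_i$ satisfies
$$\|\hat x-x\|_{M^{-1}}\le\sqrt d\,\eta,\qquad\|g\phi_k\|_{M^{-1}}\le m.$$
Both bounds persist when probes are added and under the rescaling in step 4. In particular, (C3) holds.

*Termination.* While there are at most $N_{\rm pr}$ probes,
$$M\preceq\tau I+2\sum_jx_jx_j^\top+2N_{\rm pr}d\eta^2M.$$
The last coefficient is at most $1/2$. Hence $M\preceq2\tau I+4\sum_jx_jx_j^\top\preceq KI$, which gives (C1) at termination.

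Each new probe multiplies $\det M$ by $1+1/(4d^2)\ge e^{1/(5d^2)}$. Step 4 occurs at most $\lceil\log_2K\rceil$ times, and each time divides $\det M$ by $4^d$. So the number of probes is at most $5d^3(\ell+2\log(2K))<N_{\rm pr}$. ∎

### B.2 Costs track suboptimality

**Lemma B.2.** *In each phase, $\Delta(\pi)\lesssim\varepsilon\,\omega(\pi)\lesssim\varepsilon+\Delta(\pi)$ for every $\pi$.*

*Proof.* In the first phase, $\varepsilon=\omega=1$ and $\Delta\le1$. Assume the claim for one phase, and mark the next phase's quantities with primes. This step is used only twice.

In (2), let $w_h$ be the true regression weight. Define
$$e_h=|\langle\phi,\theta'_h-w_h\rangle|\le4\sqrt d,\qquad\mathcal E(\pi)=\mathbb E^\pi\sum_he_h.$$
Lemmas A.1 and A.2 give $\mathcal E(\pi)\lesssim\omega(\pi)/\sqrt n\lesssim\varepsilon'+q^{-6}\Delta(\pi)$. Hence, for some $\alpha\lesssim\varepsilon'$,
$$\mathcal E(\pi)\le\alpha+\Delta(\pi)/4.\tag{6}$$

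Put $A_h=V_h-\langle\phi,w_h\rangle$, so that $\mathbb E^\pi\sum_hA_h=V_1(s_1)-J(\pi)$. Let $a'(s)$ be greedy for $\theta'_h$. Since $\langle\phi,w_h\rangle$ lies in the clipping interval,
$$-e_h\le A_h\le\varepsilon'c_h'+e_h,\qquad\varepsilon'c_h'(s,a)\le A_h(s,a)+e_h(s,a)+e_h(s,a'(s)).$$
The first pair of inequalities gives $\Delta(\pi)\le\varepsilon'\omega'(\pi)+\mathcal E(\pi)+\mathcal E(\pi^*)$. With (6), this proves $\Delta(\pi)\lesssim\varepsilon'\omega'(\pi)$.

For the converse, let $\pi^{[h]}$ follow $\pi$ before layer $h$ and $a'$ from then on. The same pair gives
$$J(\pi)-J(\pi^{[h]})\le\mathcal E(\pi^{[h]})+\mathcal E(\pi).$$
By (6), $\mathcal E(\pi^{[h]})=O(\alpha+\Delta(\pi))$. Also $V_1(s_1)-J(\pi)\le\Delta(\pi)+\mathcal E(\pi^{[1]})$. Summing the upper bound on $\varepsilon'c'_h$ yields
$$\varepsilon'(\omega'(\pi)-1)\le V_1(s_1)-J(\pi)+\mathcal E(\pi)+\sum_h\mathcal E(\pi^{[h]})\lesssim\varepsilon'+\Delta(\pi).\qquad∎$$

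### B.3 Proof of Theorem 1

Each phase plays $\lesssim n$ episodes, all with $\omega\le2$. By Lemma B.2, its regret is $\lesssim n\varepsilon\lesssim q^{48}$.

Put $\beta=w^\circ-\bar\theta$. Lemma A.2 and $\|\beta_h\|\le4\sqrt d$ give $\|\beta\|_{\Lambda^0}\lesssim1/q$. In particular, $\|\beta\|_{\Lambda^0}\le1$.

Define $u_h(s)=\max_a\|\phi(s,a)\|_{(\Lambda^0_h)^{-1}}$. In the first phase, $\omega\equiv1$ and
$$\|\phi\|_{(\Lambda^0_h)^{-1}}\le q\min\{1,q^{-24}b_{\bar M_h}\}.$$
Apply (C2) and Lemma A.1 to the policy that follows $\pi$ and then takes the action attaining $u_h$. This gives
$$u_h\le q,\qquad\mathbb E^\pi u_h(s_h)\lesssim q^{-23}\quad\text{for every }\pi.\tag{7}$$

*Proof of (S1) and (S2).* Since $\max_a\langle\phi,w_h^\circ\rangle$ lies in the clipping interval of (2),
$$|\max_a\langle\phi,w_h^\circ\rangle-\bar V_h|\le u_h.\tag{8}$$
Therefore $f_h=2dH\ell^2u_h\le q^2$ is an envelope for the planning call and for the feature evaluations. By (7), $U_h[f]\lesssim q$ and $\mathbb E^\pi U_h[f](s_h)\lesssim q^{-23}$. So we may take $\sigma\lesssim q^{-11}$.

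In the third phase, Lemma A.4 gives $\eta\lesssim q^{-53}$. All these rewards have magnitude $\lesssim q$. By Lemma A.1, removing the indicators $\chi_{h-1}$ changes their values by $\lesssim q^{-71}\omega(\pi)$. By Lemma B.2, the total error is
$$\lesssim q^{-53}\omega(\pi)\lesssim q^{-53}+q^{-17}\Delta(\pi).$$
This is at most $\zeta(\pi)$, even after summing over $dH$ coordinates. Now (S2) follows from (7), and (S1) follows from the identity
$$\mathbb E^\pi\sum_hR_h=J(\pi)+\langle x^\pi,w-w^\circ\rangle-\bar V_1(s_1).$$

*Proof of (S3).* Let $\mu_h=\mathbb E^{\hat\pi}(1-\bar V_h(s_h))^2$. Lemma A.4 with $\sigma=1$, together with Lemma A.1, gives $|\hat\mu_h-\mu_h|\lesssim q^{-6}$. This is at most $1/(4H)$.

By (8), $P_h\bar V_{h+1}\le\bar V_h+u_h$. Hence $(1-P_h\bar V_{h+1})^2\ge(1-\bar V_h)^2-2u_h$, and
$$0\le\mathbb E^{\hat\pi}\mathrm{Var}(\bar V_{h+1}(s_{h+1})\mid s_h,a_h)\le\mu_{h+1}-\mu_h+2\mathbb E^{\hat\pi}u_h\le v_h-1/H.$$
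Thus $v_h\ge1/H$, and $\sum_hv_h\le4$ by telescoping.

The variables $\delta_h-\langle\phi_h,\beta_h\rangle$ are martingale differences in $h$, so they are uncorrelated. Since $r_h\in[0,1/H]$, their second moments are at most $2v_h$. Finally, $\sum_h\mathbb E\langle\phi_h,\beta_h\rangle^2\lesssim q^{-22}$ by (7). Therefore
$$\mathbb E\,\delta\delta^\top\preceq4\,\mathrm{diag}(v)+I/H\preceq5\,\mathrm{diag}(v).\qquad∎$$

## C Proofs for Batched Langevin Posterior Sampling

### C.1 Standard inequalities

Let $\|\cdot\|_*$ be any seminorm and let $p\ge1$. The first two facts are in Ledoux and Talagrand (1991), and the third is in Tropp (2012).

- **(F1)** For a centered Gaussian $\xi$, $(\mathbb E\|\xi\|_*^p)^{1/p}\le C\sqrt p\;\mathrm{median}\,\|\xi\|_*$. These moments increase with the covariance.
- **(F2)** For independent centered vectors $Y_i$ and independent standard normals $Z_i$,
$$\mathbb E\Big\|\sum_iY_i\Big\|_*^p\le(2\pi)^{p/2}\,\mathbb E\Big\|\sum_iZ_iY_i\Big\|_*^p.$$
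- **(F3)** Consider independent positive semidefinite $d'\times d'$ matrices of norm at most $R$, whose sum $W$ has mean at most $\mu I$. Then $\mathbb P(\|W\|\ge t)\le d'(e\mu/t)^{t/R}$ for $t\ge e\mu$.

### C.2 One stage

Define the seminorm
$$[z]_\gamma=\sup_\pi\frac{|\langle x^\pi,z\rangle|}{\gamma+\Delta(\pi)}.$$
Consider a stage that starts with $T<K$ and with a center $w$ satisfying
$$[w-w^\circ]_\gamma\le\tfrac18,\qquad\|w-w^\circ\|_{\Lambda^0}\le dH\ell.\tag{9}$$

**Lemma C.1 (Rehearsal).** *Fewer than $2dH\ell$ policies are accepted, and*
$$\sum_tN_t\le T,\qquad\sum_tN_t\Delta(\pi_t)\le4T\gamma,\qquad\sum_tN_t\Delta(\pi_t)^2\le16T\gamma^2.$$
*The policy of $\mathrm{Sim}(w)$ has $\Delta\le\gamma$. For the final $\Lambda$ and $X\sim\mathcal N(0,\Lambda^{-1})$,*
$$(\mathbb E[X]_\gamma^p)^{1/p}\le C\sqrt p/\nu.\tag{10}$$

*Proof.* By (1) and a chi-square tail bound, every draw has $\|\xi_h\|_{\Lambda_h}^2\le25\nu^2d\ell$ for all $h$. So Theorem 1 applies to $w\pm\xi$. Since $\gamma\ge q^{-50}$,
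$$\zeta(\pi)(1+\|\xi\|_{\Lambda^0})\le\tfrac18(\gamma+\Delta(\pi)).$$
Combining this with (S1), (S2) and (9) gives, for every $\pi$,
$$\pm\langle x^\pi,\xi\rangle+\tfrac34\Delta(\pi^\pm)\le\psi^\pm+\tfrac12\gamma+\tfrac54\Delta(\pi).\tag{11}$$
The same argument with $\xi=0$ and $\pi=\pi^*$ proves the claim about $\mathrm{Sim}(w)$.

*Accepted draws.* Here $\psi>\gamma$. Taking $\pi=\pi^*$ and both signs in (11) gives $|\langle x^{\pi^*},\xi\rangle|\le\frac32\psi$. Applying (11) again shows that the accepted policy has $\Delta\le4\psi$.

By Cauchy–Schwarz and $\sum_hv_h\le4$, we have $\psi^2\le100\nu^2d\ell S$. By (S2) and (S3), $S\le1$. Hence
$$N\le\frac2S\le\frac{T}{3dH\ell}\Big(\frac\gamma\psi\Big)^2.\tag{12}$$

Each acceptance multiplies $\det\Lambda$ by at least $1+NS\ge2$. On the other hand, (S2) and (S3) give $\Lambda\preceq(1+\sum_tN_t)\Lambda^0$. After $\lceil2dH\ell\rceil$ acceptances, (12) would give $\sum_tN_t\le T<K$. This would force $2^{2dH\ell}\le(1+K)^{dH}$, which is false. The three sums now follow from (12) and $\Delta\le4\psi$.

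*Rejected draws.* Here (11) gives $[\xi]_\gamma\le3/2$. If the median of $[\xi]_\gamma$ exceeds $3/2$ for the current $\Lambda$, then $\lceil5\ell\rceil$ draws all satisfy this bound with probability at most $K^{-3}$. So the median is at most $3/2$ at termination. Now (1) and (F1) give (10). ∎

**Lemma C.2 (Update).** *The new center $w'$ satisfies (9) with $\gamma/\sqrt\rho$ in place of $\gamma$.*

*Proof.* Condition on the rehearsal. The episodes of the batch are then independent.

*Bias.* Recall that $\beta=w^\circ-\bar\theta$. Under $\pi_t$, we have $\mathbb E\delta_h=\langle x_h^{\pi_t},\beta_h\rangle$. Therefore
$$\mathbb Ew'_h-w_h^\circ=\Lambda_h^{-1}\Big(-\Lambda_h^0\beta_h+\sum_t\frac{N_t}{v_{t,h}}\hat x_{t,h}\langle x_h^{\pi_t}-\hat x_{t,h},\beta_h\rangle\Big).$$
Use $\Lambda^0\preceq\Lambda$ and $\sum_tN_t\hat x_{t,h}\hat x_{t,h}^\top/v_{t,h}\preceq\Lambda_h$. With (S2) and $v_{t,h}\ge1/H$, we obtain
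$$\|\mathbb Ew'-w^\circ\|_\Lambda\le\|\beta\|_{\Lambda^0}\Big(1+\sqrt{H\sum_tN_t\zeta(\pi_t)^2}\Big).$$
By Lemma C.1, the sum is at most $2Kq^{-104}+32q^{-32}T\gamma^2\lesssim1$. The bias is thus $\lesssim1/q$ in $\Lambda$-norm, hence at most $\rho^{-1/2}$.

If $\|z\|_\Lambda=1$, then $zz^\top\preceq\Lambda^{-1}$. So (F1) and (10) give $[z]_\gamma\le C\|z\|_\Lambda/\nu$ for every $z$. Consequently
$$[\mathbb Ew'-w^\circ]_\gamma\le\frac C{\nu\sqrt\rho}.$$

*Noise.* Write $\sqrt\rho\,(w'-\mathbb Ew')=\Lambda^{-1/2}\sum_iY_i$, where an episode $i$ of $\pi_t$ contributes
$$Y_i=\rho^{-1/2}\Lambda^{-1/2}\Big(\frac{\hat x_{t,h}}{v_{t,h}}(\delta_h-\mathbb E\delta_h)\Big)_{h\le H}.$$
Let $W=\sum_iY_iY_i^\top$. By (S3), $\mathbb EW\preceq5I$. By (S2) and $|\delta_h|\le3\sqrt d$, we have $\|Y_i\|\le1/q$. Hence $\|W\|\le K$ always, and (F3) gives $\mathbb P(\|W\|\ge100)\le e^{-q}$. For $p=\lceil3\ell\rceil$, it follows that $\mathbb E\|W\|^{p/2}\le C^p$.

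Given the $Y_i$, the vector $\Lambda^{-1/2}\sum_iZ_iY_i$ is Gaussian with covariance at most $\|W\|\Lambda^{-1}$. By (F1), (F2) and Markov's inequality, each fixed seminorm satisfies
$$\|w'-\mathbb Ew'\|_*\le\frac C{\sqrt\rho}(\mathbb E\|X\|_*^p)^{1/p}$$
with probability at least $1-K^{-3}$.

Apply this first to $[\cdot]_\gamma$. By (10) and the bias bound,
$$[w'-w^\circ]_\gamma\le\frac{C\sqrt\ell}{\nu\sqrt\rho}\le\frac1{8\sqrt\rho}$$
when $C_1$ is large. Since $[z]_{\gamma/\sqrt\rho}\le\sqrt\rho\,[z]_\gamma$, this is the first part of (9).

Apply it next to $\|\cdot\|_\Lambda$. With the bias bound, this gives $\|w'-w^\circ\|_{\Lambda^0}\le C\sqrt{dH\ell}\le dH\ell$. ∎

### C.3 Proof of Theorem 2

*Induction.* In the first stage, $w=\bar\theta$ and $\gamma\ge1$, so (7) and Theorem 1 give (9). Lemma C.2 carries (9) through all later stages. Every stage starts with $T<K$, because after the first stage $T$ is the length of the preceding batch.

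*Communication.* The warm-up has $3H$ batches. At most 101 stages have $\rho=\lfloor q\rfloor$. Every other stage replaces $K/T$ by at most its square root. Once $K/T\le2$, one more stage finishes the run. So there are $\log_2\log_2K+O(1)$ stages. All batch lengths are deterministic.

*Regret.* By Lemma C.1 and $\rho\le2\sqrt{K/T}$, each stage has regret at most
$$5\rho T\gamma\le250\,\nu d\ell\sqrt{HK}.$$
By Theorem 1, the warm-up adds at most $\sqrt K$. Summing over stages and multiplying by $H$ to restore the reward scale gives the stated bound.

*Computation.* The covers of a phase use $O(d^5H\ell)$ calls to DP. The stages use $O(d^2H^2\ell^3)$ calls. Each call reads at most one block per layer, so $N_{\rm bl}$ blocks suffice. Processing these blocks takes $\lesssim q^{84}$ oracle calls, which is at most $K$. Executing a policy takes $O(d)$ calls per step, for $O(dHK)$ in total.

Finally, $q^{-2}I\preceq\Lambda\preceq(1+K)\Lambda^0\preceq K^3I$. Each Langevin run therefore has polynomial length. All remaining operations are linear algebra of polynomial size. ∎
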